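\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\QREPS}{\texttt{Q-REPS}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Error Propagation in Logistic Q-Learning:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{BCKN21}, which bounds the cumulative
suboptimality of the \QREPS{} algorithm in terms of the errors made in
minimizing the logistic Bellman error. We show that the theorem is false as
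stated, even when all these errors are zero, and we give a short proof of a
corrected version. The correction is one extra term, which accounts for
resetting the reference distribution after every round. If the reference is
carried over instead, this term vanishes, and the published inequality holds in
every factored linear MDP, with a smaller constant and with no concentrability
assumption. Our proof evaluates the loss at one explicit Q-function and needs
only Jensen's inequality and Hoeffding's lemma.
\end{abstract}

\section{INTRODUCTION}

While the logistic Bellman error of \citet{BCKN21} is given by an explicit
formula, the known argument connecting it to the quality of a policy is
indirect. That argument passes to a primal problem by Lagrangian duality, shows
that the relaxed primal constraints are exact, and rewrites the optimization
error as a sum of two divergences from the ideal update. It then applies data
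processing, Pinsker's inequality and a Bregman projection. In this paper, we
replace these steps by a direct comparison. If a Q-function nearly minimizes the
loss, then no other Q-function has a much smaller loss, and one well-chosen
competitor turns this fact into a lower bound on the return.

Our aim was to reprove the error-propagation theorem of
\citet[Theorem~1]{BCKN21} exactly as stated. \emph{This is impossible, because
the statement is false.} In a two-armed bandit satisfying all its hypotheses,
the optimization errors can decay geometrically while the policies converge to
the worse arm. In a two-state linear MDP, the bound fails although every
minimization is exact.

We therefore prove a corrected theorem. It applies to the published algorithm,
needs only one of the two published assumptions, and contains one additional
explicit term. It yields the published inequality in full after one change in
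the algorithm, namely the choice of reference distribution. For the unchanged
algorithm, it yields a bound of the published shape in tabular MDPs whose
iterates cover the optimal actions.

\paragraph{Related Work.}
\QREPS{} descends from the Relative Entropy Policy Search method (\texttt{REPS})
of \citet{PMA10}, which \citet{ZN13} and \citet{NJG17} studied as an instance of
mirror descent. The work closest to ours is the analysis of \citet{BCKN21} and
two adaptations of it. \citet{NO21} use the same divergence lemmas for an
episodic online algorithm whose reference distribution stays fixed.
\citet{VKNKC22} treat imitation learning, with a relative entropy taken in
feature space. Their bound assumes that the iterates excite all feature
directions, and its error coefficient contains a factor $1/\eta$, where $\eta$
is a regularization parameter. Our Corollary~\ref{cor:reset}(a) is a result of
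the same kind. \citet{PLBN21} analyze a single tabular \texttt{REPS} problem
through the gradient norm of its dual, assuming lower bounds on the reference
distribution and on state visitation. Our counterexamples do not concern these
three papers. We know of no earlier counterexample, but we have not checked
whether a revised statement appears in the thesis of \citet{B22}.

Several of our ingredients are classical. The telescoping step is the usual one
for mirror descent \citep{BT03}, and it also appears in \citet{BCKN21}. Taking
the logarithm of an expected exponential reward is familiar from risk-sensitive
and linearly solvable control \citep{HM72,T06}. Using Hoeffding's lemma in place
of Pinsker's inequality reflects the equivalence described by \citet{BG99}. As
far as we know, the comparison argument of Lemma~\ref{lem:compare} is new.

\paragraph{Notation.}
We write $\ip{p}{f}=\sum_i p(i)f(i)$. Products, ratios, exponentials, logarithms
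and inequalities of functions are pointwise. A function of the state is also
regarded as a function of the state-action pair. The relative entropy of two
distributions is $D(p\|q)=\ip{p}{\log(p/q)}\ge0$, with $0\log0=0$.

\section{BACKGROUND}

We work with a Markov decision process (MDP) with finite state and action sets
$\X$ and $\A$, transition kernel $P$, reward $r:\X\times\A\to[0,1]$, initial
distribution $\nu_0$ and discount factor $\gamma\in(0,1)$. We delete the states
that no policy reaches, since they affect none of our bounds. For $W:\X\to\R$,
let $(PW)(x,a)=\sum_{x'}P(x'|x,a)W(x')$.

\paragraph{Occupancy measures.}
A policy $\pi$ has occupancy measure
$d(x,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb{P}_\pi[x_i=x,a_i=a]$ and
normalized return $\ip{d}{r}$. Occupancy measures form a convex set
\citep[Section~6.9]{P94}. Telescoping along a trajectory shows that each of them
satisfies
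\begin{equation}\label{eq:flow}
 \ip{d}{W-\gamma PW}=(1-\gamma)\ip{\nu_0}{W}\qquad\text{for all }W:\X\to\R.
\end{equation}
If $d$ and $d'$ belong to policies $\pi$ and $\pi'$, their conditional relative
entropy is $H(d\|d')=\ip{d}{\log(\pi/\pi')}$. It is an average of relative
entropies, and $D(d\|d')-H(d\|d')$ is the relative entropy of the state
marginals. Hence $0\le H(d\|d')\le D(d\|d')$.

\paragraph{Hoeffding's lemma.}
Apart from Jensen's inequality, our only tool is the following standard fact
\citep[Lemma~2.2]{BLM13}. For any distribution $p$, any function $g$ with values
in $[0,1]$ and any $\lambda\in\R$,
\begin{equation}\label{eq:hoeffding}
 \log\ip{p}{e^{\lambda g}}\le\lambda\ip{p}{g}+\lambda^2/8 .
\end{equation}

\section{Q-REPS}

This section describes the algorithm, leaving the choice of reference
distribution open. Fix parameters $\eta,\alpha>0$ and a feature map
$\varphi:\X\times\A\to\R^m$. Let $\F$ be the linear space of Q-functions
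$(x,a)\mapsto\ip{\theta}{\varphi(x,a)}$ with $\theta\in\R^m$. We call the
features \emph{tabular} if $\F=\R^{\X\times\A}$. The algorithm starts from a
policy $\pi_0$ of full support, with occupancy measure $d_0$, and from the
reference distribution $q_0=d_0$.

In round $k\ge1$, each $Q\in\F$ determines a value function and a Bellman
residual,
\[
 V_Q(x)=\frac1\alpha\log\sum_a\pi_{k-1}(a|x)e^{\alpha Q(x,a)},
 \qquad \Delta_Q=r+\gamma PV_Q-Q .
\]
Its \emph{logistic Bellman error} is
\[
 \G_k(Q)=\frac1\eta\log\ip{q_{k-1}}{e^{\eta\Delta_Q}}+(1-\gamma)\ip{\nu_0}{V_Q}.
\]
An arbitrary subroutine returns some $Q_k\in\F$, with optimization error
\[
 \varepsilon_k=\G_k(Q_k)-\G_k^*,\qquad\text{where }\ \G_k^*=\inf_{Q\in\F}\G_k(Q).
\]
Writing $V_k=V_{Q_k}$ and $\Delta_k=\Delta_{Q_k}$, we set
\begin{equation}\label{eq:update}
 \pi_k=\pi_{k-1}e^{\alpha(Q_k-V_k)},\qquad
 \mu_k=\frac{q_{k-1}e^{\eta\Delta_k}}{\ip{q_{k-1}}{e^{\eta\Delta_k}}}.
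\end{equation}
Let $d_k$ be the occupancy measure of $\pi_k$, and let $R_k=\ip{d_k}{r}$. Note
that $\pi_k$, $\mu_k$ and $d_k$ are positive. The round ends with the choice of
a positive distribution $q_k$ on $\X\times\A$. Two rules are natural:
\[
 \text{\emph{resetting:}}\quad q_k=d_k,\qquad\qquad
 \text{\emph{carrying over:}}\quad q_k=\mu_k .
\]
The algorithm of \citet{BCKN21} is the one with resetting. We number the rounds
as in their appendix. Their main text shifts the policy index by one, which does
not affect the counterexamples below.

\section{ANALYSIS}

This section states the corrected theorem, the counterexamples, and the
consequences for both rules. Let $d^*$ be an optimal occupancy measure, let
$R^*=\ip{d^*}{r}$, and put $\beta=\alpha/(1-\gamma)$. The published theorem has
two hypotheses.

\begin{assumption}[Concentrability]\label{ass:conc}
There is a constant $C_\gamma$ such that $\sum_a d(x,a)\le C_\gamma\sum_a d'(x,a)$
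for all states $x$ and all occupancy measures $d,d'$.
\end{assumption}

\begin{assumption}[Factored linear MDP]\label{ass:lin}
For some $\omega:\X\to\R^m$ and $\vartheta\in\R^m$, we have
$P(x'|x,a)=\ip{\omega(x')}{\varphi(x,a)}$ and
$r(x,a)=\ip{\vartheta}{\varphi(x,a)}$ for all $x,a,x'$.
\end{assumption}

Theorem~1 of \citet{BCKN21} asserts that, under both assumptions and with
resetting,
\begin{equation}\label{eq:claim}
 \sum_{k=1}^K(R^*-R_k)\le\frac{D(d^*\|d_0)}{\eta}+\frac{H(d^*\|d_0)}{\alpha}
 +\sum_{k=1}^K\varepsilon_k
 +3C_\gamma\bigl(\sqrt\beta+\sqrt\eta\bigr)\sum_{k=1}^K\sqrt{\varepsilon_k}.
 \tag{$\star$}
\end{equation}
None of our upper bounds uses Assumption~\ref{ass:conc}. From
Assumption~\ref{ass:lin} we need only that $r\in\F$ and that $PW\in\F$ for every
$W$.

\paragraph{Error propagation.}
Our main result is expressed through the quantities
\[
 \xi_k=\varepsilon_k+\sqrt{\frac{\beta\varepsilon_k}{2}},\qquad
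 B_K=\frac{D(d^*\|d_0)}{\eta}+\frac{H(d^*\|d_0)}{\alpha}+\sum_{k=1}^K\xi_k .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:lin}, for every choice of the references
$q_1,q_2,\dots$ and every $K\ge1$,
\[
 \sum_{k=1}^K(R^*-R_k)\le B_K+\frac1\eta\sum_{k=1}^{K-1}\ip{d^*}{\log\frac{\mu_k}{q_k}}.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It splits $R^*-R_k$ at the
attained loss $\G_k(Q_k)$. The differences $R^*-\G_k(Q_k)$ telescope, and a
comparison with one other Q-function gives $\G_k(Q_k)-R_k\le\xi_k$. No primal
problem or ideal update appears, and $\G_k$ need not have a minimizer.

Since $C_\gamma\ge1$, the quantity $B_K$ is at most the right-hand side of
\eqref{eq:claim}. Taking $q_k=\mu_k$ therefore gives the following.

\begin{corollary}\label{cor:carry}
Under Assumption~\ref{ass:lin} alone, \QREPS{} with carrying over satisfies
$\sum_{k=1}^K(R^*-R_k)\le B_K$. In particular, it satisfies \eqref{eq:claim},
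even with $C_\gamma$ replaced by $1$.
\end{corollary}

\paragraph{Failure of the published bound.}
With resetting, Theorem~\ref{thm:main} is, up to a constant, the inequality that
the original argument reaches before its last step. That step concerns
$\ip{d^*}{\log(\mu_k/d_k)}=D(d^*\|d_k)-D(d^*\|\mu_k)$, where our $\mu_k$ is
called $\widetilde\mu_k$ in \citet[Appendix~A.2]{BCKN21}. This difference is
replaced there by the corresponding difference for the state marginals. The
replacement would be justified if $\mu_k$ and $d_k$ had the same conditional
action distributions, but in general they do not. The factor $1/\eta$ in front
of the term is also lost. The next two results show that no other argument can
complete the proof.

\begin{proposition}\label{prop:bandit}
Fix any $\eta,\alpha>0$ and $\gamma\in(0,1)$. In a one-state MDP with tabular
features, where both assumptions hold with $C_\gamma=1$, there is a run of
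\QREPS{} with resetting such that $\varepsilon_k$ decays geometrically, while
$R^*=1$ and $R_k\to0$. Thus the left-hand side of \eqref{eq:claim} grows
linearly in $K$ and the right-hand side stays bounded.
\end{proposition}

\begin{proposition}\label{prop:exact}
Fix any $\gamma\in(0,1)$ and let $\eta=\log8$. There are a two-state MDP
satisfying both assumptions with $C_\gamma=1$, and a policy $\pi_0$, for which
\QREPS{} with resetting and with $\varepsilon_k=0$ for all $k$ satisfies
\[
 \lim_{\alpha\to\infty}\sum_{k=1}^K(R^*-R_k)=\frac{3K}{10}\qquad\text{for every }K,
\]
while the right-hand side of \eqref{eq:claim} is less than $2$ for all
$\alpha\ge4$. Thus \eqref{eq:claim} fails for each $K\ge7$ once $\alpha$ is
large enough.
\end{proposition}

The proofs are in Appendices~\ref{app:bandit} and~\ref{app:exact}. By the first
example, enlarging the constants cannot repair \eqref{eq:claim}, even for tabular
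features. By the second, a stronger notion of concentrability cannot repair it
for general features, since there the coefficient $C_\gamma$ multiplies zero.

\paragraph{Performance guarantees with resetting.}
The published algorithm does admit guarantees when its iterates cover the
optimal actions as well as the states.

\begin{corollary}\label{cor:reset}
Let Assumption~\ref{ass:lin} hold, and consider a run of \QREPS{} with resetting
in which $d^*\le Cd_k$ for $0\le k<K$.
\begin{enumerate}
\item[(a)] For tabular features,
\[
 \sum_{k=1}^K(R^*-R_k)\le B_K+\frac C\eta\sqrt{\frac{\eta+\beta}{2}}\,
 \sum_{k=1}^{K-1}\sqrt{\varepsilon_k}.
\]
If $\eta\ge1/3$, this implies \eqref{eq:claim} with $C$ in place of $C_\gamma$.
\item[(b)] For general features,
\[
 R^*-R_K\le\frac1K\left(\frac{4C}{\eta}+\frac{4C}{\alpha}+\sum_{k=1}^Kk\,\xi_k\right).
\]
\end{enumerate}
\end{corollary}

Appendix~\ref{app:reset} derives both parts from the two lemmas behind
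Theorem~\ref{thm:main}. It also shows that the factor $1/\eta$ in part~(a) is
necessary.

\section{CONCLUSION}

The error propagation of \QREPS{} follows from one identity and one comparison
inequality, and neither depends on how the reference distribution is chosen. The
choice enters only through the last term of Theorem~\ref{thm:main}, which is
where the published statement breaks down. We close with two caveats.

\paragraph{Limitations of the guarantees.}
The coverage condition of Corollary~\ref{cor:reset} is a property of the run and
does not follow from Assumption~\ref{ass:conc}. Part~(b) also weights the errors
more heavily than \eqref{eq:claim} does. We have not addressed the concentration
theorem of \citet{BCKN21}, or their sample-complexity corollary, whose
derivation relies on \eqref{eq:claim}.

\paragraph{Limitations of carrying over.}
Resetting has a practical advantage, since one can sample from $d_k$ by running
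$\pi_k$. The carried-over reference is proportional to
$d_0\exp(\eta\sum_{i\le k}\Delta_i)$ and need not be an occupancy measure.
Corollary~\ref{cor:carry} describes how errors propagate under this rule. It
does not say how many samples are needed to make them small.

\appendix
\section{Omitted proofs}

\subsection{The proof of Theorem~\ref{thm:main}}\label{app:main}

The proof rests on two lemmas. The first restates the update rule, and holds
whichever $Q_k$ is returned.

\begin{lemma}\label{lem:identity}
For every occupancy measure $d$,
\[
 \ip{d}{r}=\G_k(Q_k)+\frac1\eta\ip{d}{\log\frac{\mu_k}{q_{k-1}}}
 +\frac1\alpha\ip{d}{\log\frac{\pi_k}{\pi_{k-1}}}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:update} and the definition of $\Delta_k$,
\[
 \frac1\eta\log\frac{\mu_k}{q_{k-1}}+\frac1\alpha\log\frac{\pi_k}{\pi_{k-1}}
 =r-(V_k-\gamma PV_k)-\frac1\eta\log\ip{q_{k-1}}{e^{\eta\Delta_k}}.
\]
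Average this under $d$ and apply \eqref{eq:flow}.
\end{proof}

Since $\mu_k\le1$ and $\pi_k\le1$, the lemma also shows that $\G_k$ is bounded
below, so $\G_k^*$ is finite. The second lemma compares $Q_k$ with an explicit
competitor. The theorem needs only the case $f=tr$, in which the last term
vanishes.

\begin{lemma}\label{lem:compare}
Under Assumption~\ref{ass:lin}, for all $f\in\F$ and $t\ge0$,
\[
 (1+t)\,\G_k^*\le\G_k(Q_k)+\frac1\beta\log\ip{d_k}{e^{\beta f}}
 +\frac1\eta\log\ip{\mu_k}{e^{\eta(tr-f)}}.
\]
\end{lemma}

\begin{proof}
Let
$h(x)=(1-\gamma)\,\mathbb{E}_{\pi_k}\bigl[\sum_{i\ge0}\gamma^ie^{\beta f(x_i,a_i)}\,\big|\,x_0=x\bigr]>0$
be the normalized value of $\pi_k$ for the reward $e^{\beta f}$. It satisfies
\begin{equation}\label{eq:h}
 h=\sum_a\pi_k\bigl[(1-\gamma)e^{\beta f}+\gamma Ph\bigr]
 \qquad\text{and}\qquad \ip{\nu_0}{h}=\ip{d_k}{e^{\beta f}},
\end{equation}
where sums over $a$ are taken at a fixed state. Define
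\[
 W=\frac1\alpha\log h,\qquad Q=\frac{Q_k+f+\gamma PW}{1+t}.
\]
Assumption~\ref{ass:lin} gives $Q\in\F$. At every state,
\begin{align*}
 e^{(1+t)\alpha V_Q}
 &\le\sum_a\pi_{k-1}\,e^{\alpha(Q_k+f+\gamma PW)}
 &&\text{(by Jensen's inequality for $u^{1+t}$)}\\
 &=e^{\alpha V_k}\sum_a\pi_k\,e^{(1-\gamma)\beta f+\gamma P\log h}
 &&\text{(by \eqref{eq:update} and $\alpha=(1-\gamma)\beta$)}\\
 &\le e^{\alpha V_k}\sum_a\pi_k\bigl[(1-\gamma)e^{\beta f}+\gamma Ph\bigr]
 &&\text{(by Jensen's inequality for $e^u$)}\\
 &=e^{\alpha(V_k+W)}
 &&\text{(by \eqref{eq:h}).}
\end{align*}
Thus $(1+t)V_Q\le V_k+W$, and consequently
\[
 (1+t)\Delta_Q\le(1+t)r+\gamma P(V_k+W)-(Q_k+f+\gamma PW)=\Delta_k+tr-f .
\]
Using Jensen's inequality for $u^{1+t}$ again, followed by these two bounds,
we get
\begin{align*}
 (1+t)\,\G_k(Q)
 &\le\frac1\eta\log\ip{q_{k-1}}{e^{\eta(\Delta_k+tr-f)}}+(1-\gamma)\ip{\nu_0}{V_k+W}\\
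 &=\G_k(Q_k)+\frac1\eta\log\ip{\mu_k}{e^{\eta(tr-f)}}+\frac1\beta\ip{\nu_0}{\log h}.
\end{align*}
The lemma follows, since $\G_k^*\le\G_k(Q)$ and
$\ip{\nu_0}{\log h}\le\log\ip{\nu_0}{h}=\log\ip{d_k}{e^{\beta f}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:compare} with $f=tr$, together with \eqref{eq:hoeffding}, gives
$t\,\G_k^*\le\varepsilon_k+tR_k+\beta t^2/8$. Dividing by $t$ and taking the
infimum over $t>0$ yields $\G_k^*\le R_k+\sqrt{\beta\varepsilon_k/2}$, that is,
\begin{equation}\label{eq:return}
 \G_k(Q_k)-R_k\le\xi_k .
\end{equation}
Next, we sum Lemma~\ref{lem:identity} with $d=d^*$ over $k$ and recall that
$q_0=d_0$:
\[
 \sum_{k=1}^K\bigl(R^*-\G_k(Q_k)\bigr)
 =\frac1\eta\ip{d^*}{\log\frac{\mu_K}{d_0}}
 +\frac1\alpha\ip{d^*}{\log\frac{\pi_K}{\pi_0}}
 +\frac1\eta\sum_{k=1}^{K-1}\ip{d^*}{\log\frac{\mu_k}{q_k}}.
\]
The first inner product is $D(d^*\|d_0)-D(d^*\|\mu_K)\le D(d^*\|d_0)$, and the
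second is $H(d^*\|d_0)-H(d^*\|d_K)\le H(d^*\|d_0)$. Adding \eqref{eq:return} for
$k=1,\dots,K$ gives the theorem.
\end{proof}

\subsection{The proof of Proposition~\ref{prop:bandit}}\label{app:bandit}

Take one state, two actions, $r=(1,0)$, $\F=\R^2$ and uniform $\pi_0$. Both
assumptions hold with $C_\gamma=1$, and $R^*=1$. Here $q_k=d_k=\pi_k$ and $V_Q$
is a number, so Jensen's inequality gives
\begin{equation}\label{eq:bandit}
 \G_k(Q)=\frac1\eta\log\ip{\pi_{k-1}}{e^{\eta(r-Q)}}+V_Q
 \ge\ip{\pi_{k-1}}{r-Q}+\ip{\pi_{k-1}}{Q}=R_{k-1}.
\end{equation}
Let the subroutine return $Q_k=-r$ in every round. Then
$R_k=1/(1+e^{\alpha k})\to0$. Since $\G_k^*\ge0$ and $V_k\le0$,
\[
 \varepsilon_k\le\G_k(-r)\le\frac1\eta\log\bigl(1+R_{k-1}(e^{2\eta}-1)\bigr)
 \le\frac{e^{2\eta}}{\eta}\,e^{-\alpha(k-1)} .
\]
Hence both $\sum_k\varepsilon_k$ and $\sum_k\sqrt{\varepsilon_k}$ converge. \qed

\subsection{The proof of Proposition~\ref{prop:exact}}\label{app:exact}

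In this example, the first update nearly removes the optimal action from the
policy, although $\mu_1$ still gives it substantial weight. Resetting then
discards that weight.

\paragraph{The MDP.}
There are two states $x,y$ and three actions. The initial distribution and all
transition distributions equal $\nu$, where $\nu(x)=9/10$ and $\nu(y)=1/10$.
Every policy thus has state marginal $\nu$, so $C_\gamma=1$. The features are
\[
 \varphi(y,\cdot)=(1,0,0),\quad\varphi(x,1)=(0,1,0),\quad
 \varphi(x,2)=(0,0,1),\quad\varphi(x,3)=\tfrac13(1,1,1).
\]
Assumption~\ref{ass:lin} holds with $\omega(\cdot)=\nu(\cdot)(1,1,1)$ and with
the reward defined by $\vartheta=(1,1,0)$. Let $\pi_0(\cdot|x)=(1,8,6)/15$ and
let $\pi_0(\cdot|y)$ be uniform. Since $\pi_0\ge1/15$, we have
$D(d^*\|d_0)=H(d^*\|d_0)\le\log15$. With zero errors and $\alpha\ge4$, the
right-hand side of \eqref{eq:claim} is therefore at most
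$(1/\log8+1/4)\log15<2$.

The three actions at $y$ are indistinguishable and keep equal weights
throughout. We merge them into one coordinate, numbered $0$, and give $(x,a)$
the number $a$. Then $\F$ is the orthogonal complement of $z=(1,1,1,-3)$ in
$\R^4$, and
\[
 r=(1,1,0,\tfrac23),\qquad e^{\eta r}=(8,8,1,4),\qquad
 d_0=\tfrac1{50}(5,3,24,18),\qquad R^*=1 .
\]
Playing action $3$ at $x$ gives the occupancy measure
$\bar d=\frac1{10}(1,0,0,9)$, whose return is $7/10$. The numbers are chosen so
that
\begin{equation}\label{eq:mubar}
 \bar\mu:=\frac{d_0e^{\eta r}}{\ip{d_0}{e^{\eta r}}}
 =\tfrac1{20}(5,3,3,9)=\bar d+\tfrac3{20}z .
\end{equation}
It suffices to show that $d_k\to\bar d$ as $\alpha\to\infty$, for each fixed
$k\ge1$.

\paragraph{Exact minimizers.}
Since $PV_Q$ is constant,
$\G_k(Q)=\frac1\eta\log\ip{d_{k-1}}{e^{\eta(r-Q)}}+\ip{\nu}{V_Q}$. This is
unchanged by adding a constant to $Q$. When $\min Q=0$, it is at least
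$\frac1{10}\max Q$ minus a quantity independent of $Q$. Hence a minimizer
$Q_k\in\F$ exists. The gradient of $\G_k$ in $\R^4$ at $Q_k$ is $d_k-\mu_k$, and
it must be orthogonal to $\F$. Comparing coordinates numbered $0$, we obtain
\begin{equation}\label{eq:match}
 d_k=\mu_k-\bigl(\mu_k(0)-\tfrac1{10}\bigr)z .
\end{equation}
By \eqref{eq:mubar} and \eqref{eq:match}, every function in $\F$ has the same
mean under $\bar d$ as under $\bar\mu$, and the same mean under $d_k$ as under
$\mu_k$. This applies to $r$. It also applies to $\log(\mu_k/d_{k-1})$, which
differs from $\eta(r-Q_k)$ by a constant.

\paragraph{The first round.}
Lemma~\ref{lem:identity} with $d=\bar d$, together with $\pi_1/\pi_0\le15$,
gives
\[
 \ip{\bar\mu}{r}\le\G_1(Q_1)+\frac1\eta\ip{\bar\mu}{\log\frac{\mu_1}{d_0}}
 +\frac{\log15}{\alpha}.
\]
Moreover,
$\G_1(Q_1)\le\G_1(0)=\ip{\bar\mu}{r}-\frac1\eta\ip{\bar\mu}{\log(\bar\mu/d_0)}$.
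Combining the two gives $D(\bar\mu\|\mu_1)\le(\eta\log15)/\alpha$. Hence
$\mu_1\to\bar\mu$, and then $d_1\to\bar d$ by \eqref{eq:mubar} and
\eqref{eq:match}.

\paragraph{Later rounds.}
Let $k\ge2$ and suppose that $d_{k-1}\to\bar d$. Subtracting
Lemma~\ref{lem:identity} for $d=d_{k-1}$ from the same lemma for $d=d_k$ gives
\[
 R_k-R_{k-1}=\frac{D(\mu_k\|d_{k-1})+D(d_{k-1}\|\mu_k)}{\eta}
 +\frac{H(d_k\|d_{k-1})+H(d_{k-1}\|d_k)}{\alpha}.
\]
Thus $R_k\ge R_{k-1}$ and $D(\mu_k\|d_{k-1})\le\eta$. The entropy of $\mu_k$ is
at most $\log4$, so $\mu_k(i)\log(1/d_{k-1}(i))\le\eta+\log4$ for each $i$.
Since $d_{k-1}(1)$ and $d_{k-1}(2)$ tend to $0$, so do $\mu_k(1)$ and
$\mu_k(2)$. By \eqref{eq:match}, $d_k(1)-d_k(2)=\mu_k(1)-\mu_k(2)\to0$.
Therefore
\[
 \tfrac7{10}+o(1)=R_{k-1}\le R_k
 =\tfrac7{10}+\tfrac13d_k(1)-\tfrac23d_k(2)
 =\tfrac7{10}-\tfrac13d_k(2)+o(1).
\]
This forces $d_k(2)\to0$ and hence $d_k(1)\to0$. So $d_k\to\bar d$, which
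completes the induction. \qed

\subsection{The proof of Corollary~\ref{cor:reset}}\label{app:reset}

\paragraph{Part (a).}
Let $1\le k<K$. The function $g=d^*/(Cd_k)$ takes values in $[0,1]$, and it lies
in $\F$ because the features are tabular. For $s>0$, Lemma~\ref{lem:compare}
with $t=0$ and $f=sg$, together with \eqref{eq:hoeffding}, gives
\[
 s\ip{\mu_k-d_k}{g}\le\varepsilon_k+(\eta+\beta)s^2/8 .
\]
Using $\log u\le u-1$ and optimizing over $s$, we get
\[
 \ip{d^*}{\log\frac{\mu_k}{d_k}}\le C\ip{\mu_k-d_k}{g}
 \le C\sqrt{\frac{(\eta+\beta)\varepsilon_k}{2}} .
\]
Substituting this into Theorem~\ref{thm:main} proves the bound. If $\eta\ge1/3$,
then, since $C\ge1$, the total coefficient of $\sqrt{\varepsilon_k}$ is at most
$\frac{4}{\sqrt2}C(\sqrt\beta+\sqrt\eta)\le3C(\sqrt\beta+\sqrt\eta)$.

\paragraph{Part (b).}
Let $\delta_k=R^*-R_k$ and $L=C/\eta+C/\alpha$. For $1\le k\le K$ and
$s\in[0,1]$, the occupancy measure $d=(1-s)d_{k-1}+sd^*$ satisfies
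\[
 H(d\|d_{k-1})\le D(d\|d_{k-1})\le\ip{d}{\frac{d}{d_{k-1}}}-1
 =s^2\left(\ip{d^*}{\frac{d^*}{d_{k-1}}}-1\right)\le Cs^2 .
\]
The two logarithmic inner products in Lemma~\ref{lem:identity} are at most
$D(d\|d_{k-1})$ and $H(d\|d_{k-1})$, respectively. With \eqref{eq:return}, this
gives $\ip{d}{r}\le R_k+\xi_k+Ls^2$, that is,
\[
 \delta_k\le(1-s)\delta_{k-1}+Ls^2+\xi_k .
\]
We solve this recursion as in the analysis of the Frank--Wolfe method
\citep{J13}. Taking $s=2/(k+1)$ and multiplying by $k(k+1)$ yields
\[
 k(k+1)\delta_k\le(k-1)k\,\delta_{k-1}+4L+k(k+1)\xi_k .
\]
Summing over $k\le K$ and dividing by $K(K+1)$ proves the claim. \qed

\paragraph{The factor $1/\eta$ in part (a).}
In the MDP of Appendix~\ref{app:bandit}, fix $\gamma$, take $\alpha=\eta$, and
let $Q_k=0$ for all $k$. The policy stays uniform, so $C=2$ and $R^*-R_k=1/2$.
By \eqref{eq:bandit} and \eqref{eq:hoeffding}, $\varepsilon_k\le\eta/8$. The
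error terms of \eqref{eq:claim}, with $C$ in place of $C_\gamma$, are then
$O(\eta)$ per round. To cover the loss of $1/2$ per round, they must be
multiplied by a factor of order $1/\eta$ as $\eta\to0$.

\end{document}
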